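# A SHARP ALMOST SURE LOWER BOUND FOR THE BIVARIATE STABLE TAIL EMPIRICAL DEPENDENCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the uniform error of the bivariate stable tail empirical dependence function can be infinitely often. Tail independence and complete tail dependence are excluded, and the number $k$ of extremes used is at least a fixed power of $\log\log n$. Almost surely, the error is eventually at least of order $\kappa^{3/2}/\sqrt{k\log\log n}$, where $\kappa$ is an explicit capacity of the spectral measure at resolution $1/\log\log n$. This needs no smoothness or second order condition. The bound is attained infinitely often whenever the bias is of no larger order.

**Key words.** Stable tail dependence function, spectral measure, Chung-type law, small ball probability

## 1. Introduction and Theorems

Let $(X_j,Y_j)$, $j\ge1$, be independent observations from a distribution function $F$ with continuous marginals $F_1,F_2$. Put $U_j=1-F_1(X_j)$, $V_j=1-F_2(Y_j)$ and $\tilde F(x,y)=P(U_1\le x\text{ or }V_1\le y)$. We assume that the stable tail dependence function (STDF)

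$$l(x,y)=\lim_{t\to0}t^{-1}\tilde F(tx,ty),\qquad x,y\ge0,\tag{1.1}$$

exists, and that

$$1<l(1,1)<2.\tag{1.2}$$

Condition (1.2) excludes only $x+y$ and $\max(x,y)$.

Let $S_n(i,j)$ count those of the first $n$ observations that are among the $i$ largest in the first coordinate or among the $j$ largest in the second. The stable tail empirical dependence function is $l_n(x,y)=S_n([kx],[ky])/k$. For fixed $T>0$, its error and its bias are measured by

$$\Delta_n(k)=\sup_{0\le x,y\le T}|l_n(x,y)-l(x,y)|,\qquad b_n(k)=\sup_{0\le x,y\le 2T}\Big|\frac nk\tilde F\Big(\frac{kx}n,\frac{ky}n\Big)-l(x,y)\Big|.$$

Huang [11] proved weak consistency. Qi [13] proved that $\Delta_n(k)\to0$ almost surely if $k/n\to0$ and $k/\log\log n\to\infty$. Later work gives upper deviation bounds [10] and, under smoothness conditions on $l$, weak convergence [9] and non-asymptotic linearizations [6].

We ask how fast the convergence in Qi's theorem can be along the most favourable subsequence. Questions of this kind go back to Chung [7]. For univariate empirical and tail empirical processes, the gain over the usual rate is a factor $(\log\log n)^{-1/2}$; see [8, 12]. The closest two-parameter result is the theorem of Bass [2] and Talagrand [15]: the Brownian sheet on the unit square stays within $\varepsilon$ with probability $\exp\{-\Theta(\varepsilon^{-2}\log^3(1/\varepsilon))\}$. Its analogue for more parameters was obtained recently in [5, 18]. These theorems concern white noise with Lebesgue control measure. The measure behind an STDF may be singular, and the answer turns out to depend on its fine structure.

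Let $\Lambda$ be the exponent measure, so that $\Lambda\{(u,v):u\le x\text{ or }v\le y\}=l(x,y)$. Put $\chi=\Lambda((0,1]^2)=2-l(1,1)$. Let $\nu$ be the law of $\log(v/u)$ under $\chi^{-1}\Lambda$ restricted to $(0,1]^2$. Up to a change of variable and a positive weight, $\nu$ is the spectral measure without its endpoint atoms. Let $\theta$ be the quantile function of $\nu$.

For an open dyadic interval $J=(a,b)\subset(0,1)$, set $\delta(J)=\min\{1,\theta(b-)-\theta(a+)\}$. For $0<h\le1$ define

$$\mathcal T(h)=\{J:|J|\,\delta(J)\ge h\},\qquad \kappa(h)=1+\sup_\omega\sum_{J\in\mathcal T(h)}|J|^{1/3}\omega(J)^{2/3},\tag{1.3}$$

where $\omega$ ranges over the probability measures on $(0,1)$. The supremum is given by the finite recursion (2.1) below. Finally, put

$$r_n(k)=\frac{\kappa(1/\log\log n)^{3/2}}{\sqrt{k\log\log n}},\qquad \Phi(\varepsilon)=\frac{\kappa(\varepsilon^2)^3}{\varepsilon^2}.$$

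**Theorem 1.1.** There is an absolute constant $A$ such that the following holds under (1.1) and (1.2).

(i) For some $c>0$ depending only on $l$ and $T$, almost surely for all large $n$,

$$\Delta_n(k)\ge c\,r_n(k)\quad\text{for every $k$ with}\quad(\log\log n)^A\le k\le \frac n{4T}.$$

(ii) If $k=k(n)$ is a non-random sequence in this range and $b_n(k)=O(r_n(k))$, then $\liminf_{n\to\infty}\Delta_n(k)/r_n(k)$ is almost surely a constant in $(0,\infty)$.

Part (i) also covers a $k$ chosen from the data, even with knowledge of $l$. It passes to the multivariate estimator of [13] if one pair of coordinates satisfies (1.2), since the other arguments can be set to zero. Part (ii) shows that (i) is sharp for every $l$ satisfying (1.2). Indeed, $F(x,y)=\exp\{-l(e^{-x},e^{-y})\}$ has $b_n(k)=O(k/n)$, so the bias condition holds for $k\le n^{3/5}$. We do not treat sequences between Qi's threshold and $(\log\log n)^A$.

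Theorem 1.1 rests on the following estimate for a fixed sample size.

**Theorem 1.2.** Assume (1.1) and (1.2). There are an absolute constant $\alpha>0$ and positive $c,C,\varepsilon_0$ depending only on $l$ and $T$ such that, for $2kT\le n$ and $k^{-\alpha}\le\varepsilon\le\varepsilon_0$,

$$P(\sqrt k\,\Delta_n(k)\le\varepsilon)\le e^{-c\Phi(\varepsilon)}.$$

If also $\sqrt k\,b_n(k)\le\varepsilon/2$, this probability is at least $e^{-C\Phi(\varepsilon)}$.

The last theorem describes the rates that occur.

**Theorem 1.3.** As $h\to0$, the following statements hold.

(i) Always $\kappa(h)=O(\log(1/h))$. If $\nu$ dominates a nonzero measure with a Hölder continuous distribution function, then $\kappa(h)\asymp\log(1/h)$.

(ii) For each $\beta\in(0,1)$, some STDF satisfying (1.2) has $\kappa(h)\asymp\log^\beta(1/h)$.

(iii) If $\kappa$ is bounded, then $\nu$ is discrete and its masses satisfy $\sum p_i\log^3(1/p_i)<\infty$. Conversely, $\kappa$ is bounded if $\nu$ is discrete and $\sum p_i\log^{3+\eta}(1/p_i)<\infty$ for some $\eta>0$.

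In the setting of Theorem 1.1(ii), the best rate is therefore $(k\log\log n)^{-1/2}$ for max-linear models with finitely many factors. It is larger by the factor $(\log\log\log n)^{3/2}$ if $\nu$ has an absolutely continuous part or is the Cantor measure. Every intermediate power of $\log\log\log n$ also occurs.

Section 2 solves the corresponding Gaussian problem and gives a coupling. The theorems are proved in Section 3.

## 2. Lemmas

Positive constants $c,C$ may depend on $l$ and $T$ and may change from line to line. We write $|z|=|x|+|y|$ for $z=(x,y)$. Recall that $l$ is convex, homogeneous, non-decreasing and 1-Lipschitz for this norm. We use four known facts.

**(F1)** Adding a deterministic function or an independent process to a centred Gaussian process cannot increase the probability of a closed symmetric convex set [1].

**(F2)** For a centred Gaussian law, an intersection of closed symmetric convex sets has probability at least the product of their probabilities [14].

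**(F3)** Brownian motion stays in $[-a,a]$ up to time $v$ with probability between $e^{-Cv/a^2}$ and $2e^{-v/a^2}$.

**(F4)** For planar white noise of total variance $v$, the supremum of its absolute value over lower-left quadrants has second moment at most $16v$ [19]. By symmetrization, the analogous moment for centred counts of independent points in a region is at most $C$ times the expected number of points there. Hoeffding's comparison [17, Appendix A.1] extends this to sampling without replacement.

The family $\mathcal T(h)$ is a finite, possibly empty, tree. We call its minimal intervals *leaves*, and write $J^-,J^+$ for the two halves of $J$.

**Lemma 2.1.** We have $\kappa(1)\le2$ and $\kappa(h)\le\kappa(h/2)\le\kappa(h)+1$. If $\mathcal T(h)$ is nonempty, the supremum in (1.3) is attained by a measure carried by the leaves, and there are $a_J>0$, $J\in\mathcal T(h)$, such that

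$$\sum_{J\ni s}a_J\le1\quad\text{for all }s,\qquad\sum_J|J|a_J^{-2}=(\kappa(h)-1)^3.$$

**Proof.** The family $\mathcal T(1)$ has at most one member. Passing to a half of $J$ divides $|J|\delta(J)$ by at least two, so the members of $\mathcal T(h/2)\setminus\mathcal T(h)$ are disjoint. By Hölder's inequality they contribute at most 1 to (1.3).

Let $\kappa_J$ be the supremum in (1.3) when only subintervals of $J$ are summed. It vanishes for $J\notin\mathcal T(h)$. For $J\in\mathcal T(h)$, optimizing the division of mass between the halves gives

$$\kappa_J=|J|^{1/3}+(\kappa_{J^-}^3+\kappa_{J^+}^3)^{1/3}.\tag{2.1}$$

Unless $J$ is a leaf, the optimal masses are proportional to $\kappa_{J^\pm}^3$. Hence all the mass reaches the leaves.

Construct the weights from the leaves upwards. At $J$, put $a_J=|J|^{1/3}/\kappa_J$ and multiply the weights below $J$ by $1-a_J$. Sums along chains remain at most 1. By induction, the sum of $|J'|a_{J'}^{-2}$ over $J'\subset J$ becomes $|J|^{1/3}\kappa_J^2+(\kappa_J-|J|^{1/3})\kappa_J^2=\kappa_J^3$. ∎

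In particular, $\kappa(h)=O(\log(1/h))$, and $\Phi(a\varepsilon)\asymp\Phi(\varepsilon)$ for each fixed $a>0$.

Let $W$ be Gaussian white noise with control measure $\Lambda$. Put

$$W(x,y)=W\{u\le x\text{ or }v\le y\},\qquad Z(x,y)=W\{u\le x,\ v\le y\}.$$

Then $Z(x,y)=W(x,0)+W(0,y)-W(x,y)$, and $W(\cdot,0)$, $W(0,\cdot)$ are Brownian motions.

By homogeneity, $\Lambda$ on $(0,1]^2$ is the image of $\chi\,dr\,ds$ on the unit square under

$$u=re^{-\max(\theta(s),0)},\qquad v=re^{\min(\theta(s),0)}.$$

In the next two lemmas, $\|Z\|$ is the supremum of $|Z|$ over $[0,1]^2$. In their proofs we divide by $\sqrt\chi$ and regard $W$ as standard white noise in $(r,s)$. We write $\mathcal T=\mathcal T(\varepsilon^2)$ and $\kappa=\kappa(\varepsilon^2)$, and let $\mathcal P$ consist of the maximal dyadic intervals outside $\mathcal T$. These partition $(0,1)$ up to finitely many points.

**Lemma 2.2.** For $0<\varepsilon\le1$, $\ P(\|Z\|\le18\varepsilon)\ge e^{-C\Phi(\varepsilon)}$.

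**Proof.** For $Q\in\mathcal P$, cut $(0,1]\times Q$ into consecutive blocks of $r$-length $\varepsilon^2/|Q|$, the last possibly shorter. Impose the following conditions.

1. For each $J\in\mathcal T$, the processes $W\{s\in J^\pm,u\le x\}$ and $W\{s\in J^\pm,v\le y\}$ stay within $\varepsilon a_J$.
2. For each $Q\in\mathcal P$, the process $W((0,r]\times Q)$ stays within $\varepsilon$.
3. For each block $H$, the field $W(H\cap\{u\le x,v\le y\})$ stays within $8\varepsilon$.

The processes in conditions 1 and 2 are time-changed Brownian motions, with total variances at most $|J|$ and $|Q|$. By (F4), condition 3 holds for a given block with probability at least $1-|H|/(4\varepsilon^2)\ge e^{-|H|/\varepsilon^2}$. By (F2), (F3) and Lemma 2.1, all the conditions hold together with probability at least $e^{-C\Phi(\varepsilon)}$.

Fix $x,y\in(0,1]$. There is an $s^*$ such that the quadrant $\{u\le x,v\le y\}$ coincides with $\{u\le x\}$ for $s<s^*$ and with $\{v\le y\}$ for $s>s^*$. Take $Q\in\mathcal P$ whose closure contains $s^*$. The complement of $Q$ consists of one half of each strict ancestor of $Q$. By condition 1, it contributes at most $\varepsilon$ to $|Z(x,y)|$.

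Over $Q$, the quadrant has the form $\{r\le g(s)\}$, where $g\le1$ and $\log g$ is a 1-Lipschitz function of $\theta(s)$. Thus $g$ oscillates by at most $\delta(Q)<\varepsilon^2/|Q|$. This part of the quadrant therefore consists of an initial run of whole blocks and parts of at most two more. It contributes at most $17\varepsilon$. ∎

The converse is the main step. Its last part adapts the Riesz product used by Temlyakov [16] to prove Talagrand's inequality; see also [4]. Here the product is formed with respect to the extremal measure in (1.3), which assigns a separate radial frequency to each angular interval.

**Lemma 2.3.** For $0<\varepsilon\le1$, $\ P(\|Z\|\le c\varepsilon)\le e^{-c\Phi(\varepsilon)}$.

**Proof.** Since $Z(r,r)$ is a Brownian motion, (F3) allows us to assume that $\kappa$ exceeds a large absolute constant.

*Step 1. Choice of intervals.* Regard the extremal $\omega$ as a distribution on the leaves. For any dyadic $J$, let $\omega(J)$ be the total weight of the leaves contained in $J$, and put $\pi_J=|J|^{1/3}\omega(J)^{2/3}$. Then $\sum\pi_J=\kappa-1$.

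Call $J$ *balanced* if $\omega(J)>0$ and each of its eighths $J_1,\dots,J_8$ has $\omega(J_i)\ge\omega(J)/16$. Hölder's inequality gives $\sum_i\pi_{J_i}\le\pi_J$. For unbalanced $J$, strict concavity improves this to $\sum_i\pi_{J_i}\le(1-c_0)\pi_J$, with $c_0>0$ absolute. Telescoping over levels shows that the unbalanced intervals have total $\pi$-weight at most $3/c_0$.

The members of $\mathcal T$ with $\pi_J<|J|/2$ have total $\pi$-weight at most $\kappa/2$, as we see by taking Lebesgue measure in (1.3). At each level, $\theta$ takes both signs on at most one interval, and these intervals have total $\pi$-weight at most $\sum_j2^{-j/3}$.

Discard these three classes. Weight at least $\kappa/3$ remains. After interchanging the coordinates if necessary, half of it comes from intervals on which $\theta\le0$. Among these, keep the best residue class of levels modulo 12. We obtain a family $\mathcal U\subset\mathcal T$ with $\sum_{\mathcal U}\pi_J\ge\kappa/72$.

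Put $M=\kappa^2/\varepsilon^2$. For $J\in\mathcal U$, let $n_J$ be the power of two in $[M\pi_J,2M\pi_J)$. Then

$$n_{J'}\le n_J/8\quad(J'\subsetneq J,\ J'\in\mathcal U),\qquad n_J\ge8/\delta(L)\quad(L\subset J\text{ a leaf}).\tag{2.2}$$

The first inequality follows from $\pi_{J'}\le\pi_J/16$. The second follows from $2\pi_J\ge|J|\ge|L|\ge\varepsilon^2/\delta(L)$ and $\kappa\ge4$.

*Step 2. Opening gaps in the spectral measure.* Partition $(0,1)$ into the leaves and the members of $\mathcal P$ not contained in a leaf. We delete one half of each piece. For a leaf $L=(a,b)$ with midpoint $m$, delete the left half and put $s_L=a$ if $\theta(m)-\theta(a+)\ge\delta(L)/2$. Otherwise delete the right half and put $s_L=b$. For the other pieces, delete either half.

Let $\Omega$ be what remains, and let $Z'$ be the field generated by the noise on $\{s\in\Omega\}$. For $s$ among the partition points,

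$$B(x,s)=\sqrt2\,W\big((0,x]\times(\Omega\cap(0,s))\big)$$

has the law of a standard Brownian sheet.

Let $L$ be a leaf inside a member of $\mathcal U$. By construction there is a $w\le0$ such that $\theta\le w$ on $\Omega\cap(0,s_L)$ and $\theta\ge w+\delta(L)/2$ on $\Omega\cap(s_L,1)$. Take $1/2\le x'\le x\le1$ with $x-x'\le\delta(L)/8$, and put $y=xe^w$. Since $x/x'\le e^{\delta(L)/2}$, a point with $s\in\Omega$ and $x'<u\le x$ has $v\le y$ exactly when $s<s_L$. For such points $u=r$. Hence

$$|B(x,s_L)-B(x',s_L)|=\sqrt2\,|Z'(x,y)-Z'(x',y)|\le3\|Z'\|.\tag{2.3}$$

*Step 3. Projection.* For an interval $I$, let $\tau_I(x)=\operatorname{dist}(x,I^c)/|I|$. Since each $J\in\mathcal U$ is balanced, $\sum_L\omega(L)\tau_{J^\pm}(s_L)\ge\omega(J)/32$. Choose $\beta_\pm>0$ with $\beta_-^2+\beta_+^2=1$ so that $\phi_J=\beta_-\tau_{J^-}-\beta_+\tau_{J^+}$ satisfies

$$\sum_L\omega(L)\phi_J(s_L)=0.\tag{2.4}$$

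Let $\eta_J(L)$ equal $\omega(J^+)/\omega(J)$ for $L\subset J^-$, equal $-\omega(J^-)/\omega(J)$ for $L\subset J^+$, and vanish otherwise. Then

$$\sum_L\omega(L)\eta_J(L)\phi_J(s_L)\ge\frac{\omega(J)}{32\sqrt2}.\tag{2.5}$$

A *cell* is a pair $R=(I,J)$, where $J\in\mathcal U$ and $I\subset[1/2,1]$ is dyadic of length $1/n_J$. The number $N$ of cells is at least $M\kappa/144$. By orthonormality of the Haar functions, a Brownian sheet is the sum of

$$X(x,s)=\sum_R\xi_R\,(|I||J|/2)^{1/2}\tau_I(x)\phi_J(s)$$

and an independent process, where the $\xi_R$ are independent standard normal variables.

Only intervals $J\supset L$ contribute to $X(\cdot,s_L)$. If there are any, let $J$ be the smallest. By (2.2), $X(\cdot,s_L)$ vanishes on the grid of mesh $1/n_J\le\delta(L)/8$. Each value $X(x,s_L)$ is thus an increment of the kind appearing in (2.3). Two applications of (F1) give

$$P(\|Z\|\le a)\le P\Big(\sup_{x,L}|X(x,s_L)|\le3a\Big),\qquad a>0.\tag{2.6}$$

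*Step 4. The Riesz product.* Let $g_I$ be $1$ on the middle half of $I$, $-1$ on the rest of $I$, and $0$ elsewhere. Given signs $\sigma_R$, put

$$f_J(x,L)=\eta_J(L)\sum_I\sigma_{(I,J)}g_I(x),\qquad\Psi=\prod_{J\in\mathcal U}(1+f_J)\ge0.$$

Let $\Psi_J(x)$ be the product over the strict ancestors of $J$ in $\mathcal U$. It is the same for all leaves $L\subset J$, and $\Psi=1+\sum_J\Psi_Jf_J$.

Each $f_J(\cdot,L)$ has mean zero on every interval $I$ belonging to $J$. By (2.2), the factors belonging to smaller members of $\mathcal U$ are constant on that interval. Integrating successively, we find that $\Psi(\cdot,L)$ has mean one on $[1/2,1]$, and that $\Psi_J$ has mean one on each eighth of $I$ for every cell $(I,J)$. Therefore

$$\int\Psi_Jg_I\tau_I\,dx=\int_I\Psi_J\,|\tau_I-\tfrac14|\,dx\ge\frac{|I|}{16}.\tag{2.7}$$

Let $\langle\cdot\rangle$ denote integration over $(x,L)$ with respect to Lebesgue measure on $[1/2,1]$ times $\omega$, with $X$ evaluated at $(x,s_L)$. By (2.4), $\langle X\rangle=0$, so

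$$\sup_{x,L}|X(x,s_L)|\ge\langle\Psi X\rangle=\sum_R\sigma_RY_R,\qquad Y_R=\langle\Psi_Jg_I\eta_JX\rangle.$$

Terms of $X$ from intervals disjoint from $J$ contribute nothing to $Y_R$. By (2.4), neither do terms from intervals strictly inside $J$. Thus $Y_R=\lambda_R\xi_R+Y_R'$, where $\lambda_R$ and $Y_R'$ depend only on the signs and Gaussian variables of strict ancestors of $J$. By (2.5) and (2.7), for an absolute $c_1>0$,

$$\lambda_R\ge c_1|I|^{3/2}|J|^{1/2}\omega(J)=c_1(\pi_J/n_J)^{3/2}\ge c_1(2M)^{-3/2}=:\lambda.$$

We may therefore choose $\sigma_R=\operatorname{sign}Y_R$ recursively, starting from the largest intervals. Successive conditioning and (F1) give

$$E\exp\Big(-\sum_R|Y_R|/\lambda\Big)\le(Ee^{-|\xi|})^N\le e^{-N/2},$$

where $\xi$ is standard normal. Hence $\sup|X(x,s_L)|\le\lambda N/4$ has probability at most $e^{-N/4}$. Since $N\ge\Phi(\varepsilon)/144$ and $\lambda N\ge c\kappa M^{-1/2}=c\varepsilon$, the lemma follows from (2.6). ∎

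By Lemmas 2.1–2.3 and self-similarity, the supremum norm over any fixed square $[0,a]^2$ satisfies

$$-\log P(\|Z\|\le\varepsilon)\asymp\Phi(\varepsilon),\qquad\varepsilon\to0.\tag{2.8}$$

Now let $k\le n/2$ be real, and put

$$t=\frac kn,\qquad l^t(z)=\frac{\tilde F(tz)}t,\qquad F_n(x,y)=\frac1k\sum_{j=1}^nI(U_j\le tx\text{ or }V_j\le ty),\qquad W_n=\sqrt k\,(F_n-l^t).$$

The next lemma follows the coupling scheme of [3]. It uses this consequence of Zaitsev's theorem [20]. Given $a>0$, a sum of independent centred vectors in $\mathbb R^d$, each of Euclidean norm at most $b$, can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $a$ with probability at most $Cd^3\exp\{-ca/(d^3b)\}$. The constants here are absolute.

**Lemma 2.4.** Let $\|\cdot\|$ be the supremum norm over either $[0,1/2]^2$ or $[0,2]^2$. Let $\gamma=1/500$ and let $k$ be large. Each of the following bounds fails with probability at most $e^{-k^\gamma}$.

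(i) $\|W_n\|\le k^{1/16}$.

(ii) $|W(z)-W(z')|\le k^{-\gamma}$ for all $z,z'$ in the square with $|z-z'|\le k^{-1/100}$.

(iii) Provided $\|l^t-l\|\le k^{-1/4}$, on a suitable probability space,

$$\|W_n+\sqrt t\,\zeta l-W\|\le k^{-\gamma},$$

where $\zeta$ is standard normal and $(W,\zeta)$ is jointly Gaussian.

**Proof.** Put $\rho=k^{-1/100}$. The increment $W_n(z)-W_n(z')$ has variance at most $|z-z'|$, and its summands are bounded by $2k^{-1/2}$. Apply Bernstein's inequality on a grid of mesh about $1/k$, and interpolate using the monotonicity of $F_n$ and the Lipschitz property of $l^t$. This proves (i). It also shows that $W_n$ oscillates by at most $C\rho^{1/4}$ at distance $\rho$, except with probability $Ck^4\exp(-c\rho^{-1/2})$. Dudley's bound and Gaussian concentration give the same estimate for $W$, which proves (ii).

For (iii), take a $\rho$-net of $d\le C\rho^{-2}$ points. Zaitsev's theorem, with $b=\sqrt{d/k}$, couples the values of $W_n$ on the net to a Gaussian vector $Y$ within distance $\rho$. The exceptional probability is at most $\exp(-k^{1/3})$.

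Take $\zeta$ independent of $Y$. Then $Y+\sqrt t\,\zeta l^t$ has covariance

$$\Sigma_t(z,z')=l^t(z)+l^t(z')-l^t(z\vee z').$$

The covariance $\Sigma$ of $W$ is the same expression with $l$. In operator norm,

$$\|\Sigma_t^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_t-\Sigma\|^{1/2}\le(3dk^{-1/4})^{1/2}.$$

Write $Y+\sqrt t\,\zeta l^t=\Sigma_t^{1/2}\xi$, where $\xi$ is a standard normal vector jointly Gaussian with $\zeta$. Set $W=\Sigma^{1/2}\xi$ on the net, and extend $W$ by its conditional law. Except with probability $C\exp(-c\rho^{-4})$, both $|\zeta|$ and the Euclidean norm of $\xi$ are at most $\rho^{-2}$. The error in (iii) is then $O(\rho)$ on the net. The oscillation bounds make it $O(\rho^{1/4})$ on the whole square. ∎

## 3. Proofs of Theorems

By homogeneity, $k\Delta_n(k)$ and $kb_n(k)$ depend on $k$ and $T$ only through $kT$. We may therefore take $T=1$ and allow real $k$. Put

$$D_n(k)=\max_{0\le i,j\le k}|S_n(i,j)-l(i,j)|.$$

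This is non-decreasing in $k$, and $D_n(k)\le k\Delta_n(k)\le D_n(k)+2$.

**Proof of Theorem 1.2.** We work in the range $k^{-\gamma/3}\le\varepsilon\le\varepsilon_0$. This leaves room for constant factors if $\alpha=\gamma/4$. A small $\varepsilon_0$ forces $k$ to be large. In this range $k^{-\gamma}=o(\varepsilon)$ and $\Phi(\varepsilon)=o(k^\gamma)$.

For $z=(x,y)$, put

$$\check z=(F_n(x,0),F_n(0,y))=z+k^{-1/2}(W_n(x,0),W_n(0,y)).$$

Then $k\check z$ has integer coordinates, and almost surely $S_n(k\check z)=kF_n(z)$. Hence

$$\frac{S_n(k\check z)-l(k\check z)}{\sqrt k}=W_n(z)+\sqrt k\,(l^t-l)(z)-\sqrt k\,\{l(\check z)-l(z)\}.\tag{3.1}$$

*Upper bound.* We use the square $[0,1/2]^2$ and show that

$$P(D_n(k)\le\varepsilon\sqrt k)\le e^{-c\Phi(\varepsilon)}.\tag{3.2}$$

On the event of Lemma 2.4(i), $\check z\in[0,1]^2$. If $\|l^t-l\|>k^{-1/4}$, then (3.1) gives $D_n(k)/\sqrt k\ge k^{1/4}-3k^{1/16}$ on that event, and (3.2) follows. So assume $\|l^t-l\|\le k^{-1/4}$.

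The partial derivatives $l_1,l_2$ exist off countably many rays. They take values in $[0,1]$ and are monotone functions of the direction $y/(x+y)$. Let $G$ be the set of differentiability points $z\in(0,1/2]^2$ such that

$$|l(z')-l(z)-\nabla l(z)\cdot(z'-z)|\le k^{-1/8}|z'-z|\quad\text{whenever }z'\ge0,\ |z'-z|\le2k^{-7/16}.$$

Divide the directions into $\lceil k^{1/4}\rceil$ equal intervals. On all but at most $2k^{1/8}$ of them, both derivatives vary by at most $k^{-1/8}$. Consider a differentiability point with $|z|\ge k^{-1/8}$ whose direction is in the middle third of such an interval. It belongs to $G$, because the permitted perturbations change its direction by $O(k^{-5/16})$. Thus every point of the square is within $O(k^{-1/8})$ of $G$.

On $G$ define

$$\Pi f(x,y)=f(x,y)-l_1(x,y)f(x,0)-l_2(x,y)f(0,y).$$

Euler's identity gives $\Pi l=0$. By Lemma 2.4, outside an event of probability $2e^{-k^\gamma}$, the right side of (3.1) equals $\Pi W+\sqrt k\,(l^t-l)+O(k^{-\gamma})$ uniformly on $G$. The middle term is deterministic, so (F1) yields

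$$P(D_n(k)\le\varepsilon\sqrt k)\le p+2e^{-k^\gamma},\qquad p=P\Big(\sup_G|\Pi W|\le2\varepsilon\Big).$$

We bound $p$ in two ways. First, suppose that the event defining $p$ occurs, that both marginal Brownian motions stay within $\varepsilon$, and that Lemma 2.4(ii) holds. Then $\|W\|\le5\varepsilon$ and $\|Z\|\le7\varepsilon$. By (F2), (F3) and (2.8),

$$p\,e^{-C/\varepsilon^2}\le e^{-c\Phi(\varepsilon)}+e^{-k^\gamma}.$$

This proves (3.2) when $\kappa(\varepsilon^2)$ exceeds a suitable constant. For the remaining case it suffices to show that $p\le2e^{-c/\varepsilon^2}$.

If $l_1\in\{0,1\}$ almost everywhere, convexity gives $l(x,y)=x+y-\min(x,\chi y)$. Then $l_2=1-\chi\in(0,1)$ on an open cone, by (1.2). After interchanging coordinates if necessary, we may thus assume that $0<l_1<1$ on a set of directions of positive measure.

Choose $z_0=(x_0,y_0)\in(0,1/4]^2$ in such a direction, at which both monotone functions $l_1,l_2$ have finite derivatives. The segment $\{rz_0:1\le r\le2\}$ lies in $G$ for large $k$. When the noise is restricted to $\{u>x_0,v\le y_0\}$, the increment $\Pi W(rz_0)-\Pi W(z_0)$ becomes

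$$-l_1(z_0)\,W\big((x_0,rx_0]\times(0,y_0]\big).$$

This is a time-changed Brownian motion. Its total variance is positive, because $x\mapsto\Lambda((0,x]\times(0,y_0])$ has derivative $1-l_1(z_0)>0$ at $x_0$. Now (F1) and (F3) give $p\le2e^{-c/\varepsilon^2}$, and (3.2) is proved.

*Lower bound.* Use the square $[0,2]^2$, and suppose $b_n(k)\le k^{-1/4}$. By (2.8), (F2) and (F3), the event $\{\|W\|\le\varepsilon/3,\ |\zeta|\le\varepsilon/12\}$ has probability at least $e^{-C\Phi(\varepsilon)}$. Lemma 2.4(iii) then gives

$$P(\|W_n\|\le\varepsilon)\ge e^{-C\Phi(\varepsilon)}.\tag{3.3}$$

If $\|W_n\|\le1$, every integer pair in $[0,k]^2$ equals $k\check z$ for some $z\in[0,2]^2$. In that case (3.1) gives

$$\sqrt k\,\Delta_n(k)\le3\|W_n\|+\sqrt k\,b_n(k)+2/\sqrt k.\tag{3.4}$$

Applying (3.3) with $\varepsilon/8$ completes the proof. ∎

**Proof of Theorem 1.1.** We take $A=1000$, with no attempt at optimization. Put $e(q)=q^{-1/2}\kappa(1/q)^{3/2}$. Writing $\kappa=\kappa(1/q)$, Lemma 2.1 gives, for large $q$,

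$$\kappa\ge\kappa(e(q)^2)\ge\max\{1,\kappa-C\log(2\kappa)\}\ge c\kappa.$$

Hence $\Phi(e(q))\asymp q$. Since $\kappa(\cdot)$ is monotone,

$$\Phi(a\,e(q))\ge cq/a^2\quad(a\le1),\qquad\Phi(a\,e(q))\le q/a^2\quad(a\ge1).\tag{3.5}$$

Also $e(q')\asymp e(q)$ whenever $q'\asymp q$.

(i) Let $m$ be large, and let $K$ be a power of two in $[(\log m)^{900},2^{m-1}]$. Put $\varepsilon=a\,e(\log m)$. By (3.2) and (3.5), a sufficiently small fixed $a$ gives

$$P(D_n(K/2)\le2\varepsilon\sqrt K)\le m^{-4},\qquad n\ge2^m.$$

Cover the integers of $[2^m,2^{m+1}]$ by at most $2m$ subintervals $[n_0,n_1]$ with $n_1-n_0\le n_0/m$. We claim that

$$P\Big(\min_{n_0\le n\le n_1}D_n(K)\le\varepsilon\sqrt K\Big)\le2P(D_{n_0}(K/2)\le2\varepsilon\sqrt K).\tag{3.6}$$

Let $n^*$ be the last $n\in[n_0,n_1]$ with $D_n(K)\le\varepsilon\sqrt K$. The event $\{n^*=n\}$ is invariant under permutations of the first $n$ observations. Given this event and the unordered set of those observations, the first $n_0$ of them are therefore a simple random sample.

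Let $S'(i,j)$ be the number of points counted by $S_n(i,j)$ that belong to this sample. Put

$$\Xi=\max_{i,j\le K}\Big|S'(i,j)-\frac{n_0}nS_n(i,j)\Big|.$$

Apply (F4) to the $n-n_0$ omitted points, writing each count as two marginal counts minus a quadrant count. The conditional second moment of $\Xi$ is at most $CK/m$. Since $m\varepsilon^2\to\infty$, we have $\Xi\le\varepsilon\sqrt K/3$ with conditional probability at least $1/2$.

On this event, put $i'=S'(i,0)$ and $j'=S'(0,j)$. Then $S_{n_0}(i',j')=S'(i,j)$, and the homogeneity and Lipschitz property of $l$ give

$$|S_{n_0}(i',j')-l(i',j')|\le D_n(K)+3\Xi\le2\varepsilon\sqrt K.$$

The indices $i',j'$ take all integer values up to $n_0K/n-\Xi\ge K/2$. Summing over the values of $n^*$ proves (3.6).

Summing (3.6) over the subintervals and over $K$ gives $O(m^{-2})$. By the Borel–Cantelli lemma, almost surely for large $m$, we have $D_n(K)>\varepsilon\sqrt K$ for all these $n$ and $K$. For $k$ in the stated range, choose $K\in(k/2,k]$ and use $k\Delta_n(k)\ge D_n(K)$. This proves (i).

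(ii) Let $n_j=2^{j^2}$, $t=k(n_j)/n_j$ and $\varepsilon_j=a\,e(\log j)$. Let $W_j'$ be the process $W_n$ formed from observations $n_{j-1}+1,\dots,n_j$ alone, at the same level $t$. The bias assumption makes (3.3) applicable to it. By (3.5), a sufficiently large fixed $a$ gives $P(\|W_j'\|\le\varepsilon_j)\ge1/j$ for large $j$. These events are independent, so almost surely infinitely many occur.

We have $W_{n_j}=(1-n_{j-1}/n_j)^{1/2}W_j'+W_j''$, where $E\|W_j''\|^2\le C4^{-j}$ by (F4). Almost surely, therefore, $\|W_j''\|\le\varepsilon_j$ for all large $j$, and $\|W_{n_j}\|\le2\varepsilon_j$ infinitely often. By (3.4), the lower limit in (ii) is finite. It is positive by (i), and constant by the Hewitt–Savage law. ∎

**Proof of Theorem 1.3.** Let $m_j$ be the total length of the members of $\mathcal T(h)$ of length $2^{-j}$. Taking $\omega$ to be Lebesgue measure for the lower bound, and using Hölder's inequality for the upper bound, we get

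$$\sum_jm_j\le\kappa(h)-1\le\sum_jm_j^{1/3}.\tag{3.7}$$

(i) The upper bound follows from Lemma 2.1. Suppose $\nu'\le\nu$ has mass $p>0$ and satisfies $\nu'(I)\le C|I|^\eta$ for all intervals $I$. Put $g=(d\nu'/d\nu)\circ\theta$, so that $0\le g\le1$ and $\int g=p$. If $2^jh\le1$ and $J\notin\mathcal T(h)$ has length $2^{-j}$, then $\theta$ oscillates by less than $2^jh$ on $J$. Hence $\int_Jg\le C(2^jh)^\eta$, and

$$m_j\ge p-C2^j(2^jh)^\eta\ge p/2\quad\text{for }j\le c\log(1/h).$$

Now apply (3.7).

(ii) Let $\theta(s)=\sum_{i\ge1}s_i\exp(-2i^{1/\beta})$, where $s_i$ are the binary digits of $s$. This function is increasing and $1\le e^\theta\le2$. Therefore

$$l(x,y)=x+y-\frac12\int_0^1\min(xe^{\theta(s)},y)\,ds$$

is an STDF with $\chi=1/2$ and with this quantile function almost everywhere. All intervals of length $2^{-j}$ have the same $\delta(J)\asymp\exp\{-2(j+1)^{1/\beta}\}$. So $\mathcal T(h)$ is a complete binary tree of depth $\asymp\log^\beta(1/h)$, and (3.7) gives the assertion.

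(iii) Let $d_h(s)$ count the members of $\mathcal T(h)$ that contain $s$. With the weights of Lemma 2.1, convexity gives $\sum_{J\ni s}a_J^{-2}\ge d_h(s)^3$. Thus $\kappa(h)^3\ge\int d_h^3\,ds$.

The function $\theta$ is non-constant on every dyadic interval that contains $s$ and is longer than $\nu\{\theta(s)\}$. For almost every $s$, therefore, $d_h(s)$ increases as $h\to0$ to a limit of at least $\log(1/\nu\{\theta(s)\})$. Monotone convergence proves the first assertion.

For the converse, each atom corresponds to an interval of length $p_i$ on which $\theta$ is constant. At most two members of $\mathcal T(h)$ of a given length meet this interval. Hence, uniformly in $h$ and for $j\ge1$,

$$m_j\le\sum_i\min(p_i,2^{1-j})\le2^{1-j/2}+\sum_{p_i\le2^{-j/2}}p_i\le Cj^{-3-\eta}.$$

The right side of (3.7) is then bounded. ∎
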